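# Few Samples, SGD, and Steady-State Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

With $N$ training samples, stochastic gradient descent (SGD) sees at most $N$ gradient directions at any point. One might expect weight decay to erase all other directions and leave a steady state of dimension about $N$. We determine how much of this picture survives when the gradient directions vary with the parameters. We consider smooth losses on which SGD contracts in mean square, such as convex losses with weight decay. We fix the condition number and batch size, and take the worst case over the losses, the number of parameters, and the learning rate.

First, for $N\ge 6$ and small $\delta$, we construct strongly convex problems on which explaining all but a fraction $\delta$ of the steady-state variance takes $N^{\Omega(1/\delta)}$ principal components if $N\ge\delta^{-2}$, and $\exp\Omega(N^{2/3}\delta^{-1/3})$ if $N\le 1/\delta$. The examples depend on $\delta$ and on the SGD temperature. They have constant gradient noise and condition number as close to one as desired. Second, we prove upper bounds that match up to constants in the exponent and involve neither the number of parameters nor the learning rate. Third, under the same conditions, the worst-case metric entropy of the bulk of the steady state at relative radius $\sqrt\delta$ is of order $N/\sqrt\delta$.

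## 1 Introduction

Modern models often have many more parameters than training samples. At parameters $\theta$, the per-sample gradients then span a proper subspace $\mathcal G(\theta)$ of dimension at most $N$, and the covariance of the SGD noise has rank at most $N-1$. This is an obstacle for theories that predict test performance from the SGD steady state. Bradley, Gomez-Uribe and Vuyyuru (2021) derive an explicit steady state by inverting the noise covariance, so in the overparametrized case they must add isotropic noise to the algorithm.

For unmodified SGD, they observe that if $\mathcal G$ does not depend on $\theta$, then weight decay sends every direction outside $\mathcal G$ to zero, and the steady state has dimension at most $N$. They suggest that something similar should hold locally when $\mathcal G$ varies, and leave that case open. There is reason for optimism. Experiments find that a few directions dominate training (Gur-Ari et al., 2018; Feng and Tu, 2021), and in linear models driven by low-rank additive noise, the stationary covariance has exponentially decaying eigenvalues (Penzl, 2000).

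We ask how far the fixed-subspace conclusion can be extended. For contractive SGD, a weak form of it is true. To any fixed relative accuracy, the steady state lies near a subspace whose dimension is bounded regardless of the size of the model and the learning rate. However, the dimension $N$ must be replaced by a polynomial in $N$ whose degree grows with the accuracy. With six samples, the fraction of variance outside the top $k$ principal components can be as large as a constant times $(\log k)^{-3}$, and this rate is sharp.

Both sides of the result concern how well SGD remembers the order of its samples. Exchanging two neighboring samples has only a second-order effect on the final parameters, which limits how much can be remembered. Conversely, a nearly quadratic loss can use the SGD noise as a moving address, record information at the largest rate this limit permits, and spread the record over many orthogonal directions.

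Sections 2 and 3 give the setup and results. Section 4 explains the upper bounds, and Section 5 constructs the examples. The appendices contain the proofs.

## 2 Setup

Let $U_1,\dots,U_N:\mathbb R^p\to\mathbb R$ be the per-sample losses, and let $f_i(\theta)=U_i(\theta)+\frac\alpha2|\theta|^2$ include the weight decay. A minibatch $I$ is a list of $B$ independent uniform indices from $[N]$. One SGD step with learning rate $\lambda$ is
$$
S_I(\theta)=\theta-\lambda g_I(\theta),\qquad g_I=\frac1B\sum_{i\in I}\nabla f_i .
$$
The temperature is $T=\lambda/B$, and $D(\theta)$ is the covariance of $\nabla f_i(\theta)$ for uniform $i$. For a random vector $X$, we write $\|X\|=(E|X|^2)^{1/2}$.

**Assumption 1.** There are $0<\mu\le L\le1/\lambda$ such that every $\nabla f_i$ is $L$-Lipschitz and
$$
\|S_I(\theta)-S_I(\theta')\|\le(1-\lambda\mu)|\theta-\theta'|\quad\text{for all }\theta,\theta' .
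$$

For $\lambda\le1/L$, this holds if all Hessians $\nabla^2f_i$ have spectrum in $[\mu,L]$. It also holds for nonconvex $f_i$ with $L$-Lipschitz gradients if their average is $2\mu$-strongly convex and $\lambda\le2\mu/L^2$. We write $\kappa=L/\mu$, $a=\lambda\mu$ and $q=1-a$.

Cut an i.i.d. sequence of indices $\mathbf i=(i_1,i_2,\dots)$ into batches $I_1,I_2,\dots$, with the most recent batch first. The limit
$$
F(\mathbf i)=\lim_{r\to\infty}S_{I_1}\circ\cdots\circ S_{I_r}(0)
$$
exists almost surely and in $L^2$, because consecutive terms are $O(q^r)$ apart in $L^2$. Its law $\rho$ is the unique steady state (see Diaconis and Freedman, 1999). Let $\sigma^2$ be the trace of the covariance of $\rho$. We ignore the trivial case $\sigma=0$.

We measure the size of $\rho$ in two ways, for $\delta,\zeta\in(0,1)$.

- The *effective dimension* $k_\delta$ is the least dimension of an affine subspace $\mathcal A$ with $E_\rho\operatorname{dist}(\theta,\mathcal A)^2\le\delta\sigma^2$. This is the number of principal components needed to explain a fraction $1-\delta$ of the variance.
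- The *covering number* $\mathcal N_{\delta,\zeta}$ is the least number of closed balls of radius $\sqrt\delta\,\sigma$ whose union has $\rho$-mass at least $1-\zeta$.

If $\mathcal G$ is constant and $\alpha>0$, then $k_\delta\le N$ and $\log\mathcal N_{\delta,\zeta}=O(N\log\frac2{\delta\zeta})$.

## 3 Main Results

The rate that governs the effective dimension is
$$
\Phi(N,t)=\begin{cases}t\log(eN/t),&t\le N,\\ N^{2/3}t^{1/3},&t\ge N.\end{cases}
$$
Changing either argument by a constant factor changes $\Phi$ by at most a constant factor. Our first result is the lower bound.

**Theorem 1.** *There is an absolute constant $\zeta_0>0$, and for every $\kappa>1$ there are $c,\delta_0>0$, such that the following holds for all $N\ge6$ and $\delta\le\delta_0$. For each of the two inequalities*
$$
\log k_\delta\ge c\,\Phi(N,1/\delta),\qquad \log\mathcal N_{\delta,\zeta_0}\ge c\,N/\sqrt\delta, \tag{1}
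$$
*there exist a dimension $p$, a smooth $V:\mathbb R^p\to\mathbb R$ whose Hessian has spectrum in $[\kappa^{-1/2},\kappa^{1/2}]$, and vectors $\xi_1,\dots,\xi_N$ with sum zero, such that SGD on*
$$
f_i(\theta)=T\,V(\theta/\sqrt T)-\langle\xi_i,\theta\rangle \tag{2}
$$
*satisfies that inequality for every $B$ and all sufficiently small $\lambda$.*

The losses (2) satisfy Assumption 1. They are convex losses with weight decay $\alpha=\kappa^{-1/2}$. Their noise covariance $D$ is constant, so the noise stays in a fixed subspace of dimension at most $N-1$. Only the one remaining direction of $\mathcal G(\theta)$, supplied by the mean gradient, varies.

Our second result shows that no contractive problem does worse.

**Theorem 2.** *There is an absolute constant $C$ such that, under Assumption 1, for all $N,p,B$ and $\delta,\zeta\in(0,1)$,*
$$
\log k_\delta\le C\log(B+1)\,\Phi(N,\kappa^3/\delta),\qquad
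\log\mathcal N_{\delta,\zeta}\le C\big(\kappa\log(B+1)\big)^{3/2}\frac{N}{\sqrt{\zeta\delta}} . \tag{3}
$$

Fix $\kappa>1$ and $B$, and let $N\ge6$ and $\delta\le\delta_0$. The two theorems determine the worst case over Assumption 1 up to constants in the exponent. In particular,
$$
\sup k_\delta=\begin{cases}N^{\Theta(1/\delta)},&N\ge\delta^{-2},\\ \exp\Theta(N^{2/3}\delta^{-1/3}),&N\le1/\delta,\end{cases}
\qquad \sup\log\mathcal N_{\delta,\zeta_0}=\Theta(N/\sqrt\delta).
$$

The covering result shows that the failure is not peculiar to linear subspaces. A distribution on the image of an $N$-dimensional unit ball, under a map with Lipschitz constant $\sigma\,\mathrm{poly}(1/\delta)$, has entropy only $O(N\log(1/\delta))$.

### 3.1 A quadratic example for comparison

Take two samples with $f_{1,2}(\theta)=\frac12\sum_jh_j\theta_j^2\pm\sum_j\theta_j$, where the $h_j\in[\mu,L]$ are distinct. The steady-state covariance has entries
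$$
\lambda T\sum_{r\ge0}(1-\lambda h_j)^r(1-\lambda h_{j'})^r .
$$
It has rank $p$, by the Vandermonde determinant. Thus two samples can already excite every direction, and any bound independent of $p$ must allow a tolerance $\delta>0$.

The extra directions carry very little variance, however. In the usual Gaussian approximation near a minimum, the covariance solves a Lyapunov equation whose right side has rank less than $N$. Known low-rank approximations then give $k_\delta=O(N\log(2\kappa)\log(2/\delta))$ (Penzl, 2000; Beckermann and Townsend, 2017). Theorem 1 shows that this prediction has no uniform extension to nonquadratic losses, even if their Hessians are everywhere within one percent of the identity.

## 4 Stochastic Gradient Descent and Sample Order

We use a single estimate about SGD. Insert an independent uniform index $j$ into $\mathbf i$ at a position in batch $r+1$, shifting the older entries back by one. Let $Z_r$ be the value of $F$ on the new sequence. It does not depend on the position within that batch. Set $Z_\infty=F(\mathbf i)$, $q^0=1$ and $q^\infty=0$.

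**Lemma 3.** *Under Assumption 1, for $0\le r,r'\le\infty$,*
$$
\|Z_r-Z_{r'}\|^2\le36\,\kappa^3\sigma^2\,\frac aB\,(q^r-q^{r'})^2 . \tag{4}
$$

So the effect of an inserted sample varies slowly with the time of insertion, on the scale of $1/a$ steps.

Here is an informal account of how this leads to $\Phi$. We place the samples at the points of a Poisson process and expand $F$ in its chaos expansion. A term in the expansion uses some number of copies of each temporal mode, and there are $N$ modes at each frequency. Slow variation allows us to charge $\omega^2$ for each copy of a mode of frequency $\omega$, while keeping the average total charge bounded. Terms with total charge much larger than $1/\delta$ can therefore be dropped. Counting the others amounts to counting partitions into squares with $N$ colors, and the exponent $1/3$ is the one in Hardy and Ramanujan (1918). Appendix A gives the proof.

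## 5 More Directions Than Datapoints

The construction has three integer parameters: a number of blocks $J$, a resolution $M=1/\ell$, and an even degree $n\ge2$. It also has a small coupling constant $\eta$, which depends only on $\kappa$.

Fix a smooth $\gamma:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. On any Euclidean space, let $\chi(y)=(1-\gamma(|y|^2-1))\,y$. This map is odd and equals $y$ on the unit ball. It and its first two derivatives are bounded independently of the dimension.

Fix also a smooth $\varphi\ge0$ supported in $[-1,1]^3$ with $\sum_{v\in\mathbb Z^3}\varphi(\cdot-v)^2=1$. For $j\in\mathcal C=(\mathbb Z/8M\mathbb Z)^3$, let
$$
\phi_j(x)=\sum_{v\equiv j}\varphi(x/\ell-v).
$$
Then $\phi(x)\in\mathbb R^{\mathcal C}$ is a unit vector that indicates which cells of width about $\ell$ contain $x$. Its first two derivatives are $O(1/\ell)$ and $O(1/\ell^2)$.

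**Recording.** There is one switch $u\in\mathbb R$. Each block $b\le J$ has an address $x_b\in\mathbb R^3$, a signal $s_b\in\mathbb R$, and a memory $y_b\in\mathbb R^{\mathcal C}$. Write $w$ for all these variables together, and set
$$
V_1(w)=\tfrac12|w|^2-\eta R_1(w),\qquad
R_1=\gamma(u/\sqrt J)\sum_{b=1}^J\ell^2\sin(s_b/\ell)\,\big\langle\chi(y_b/\ell),\phi(x_b)\big\rangle . \tag{5}
$$
The noise covariance $D$ is diagonal. It equals $2J$ on $u$, equals $2$ on each coordinate of $x_b$ and $s_b$, and vanishes elsewhere. Its rank is $4J+1$, so it is the covariance of $N$ vectors $\xi_i$ with sum zero whenever $N\ge4J+2$.

While the switch is on, each block writes an oscillating signal into its current cell. A three-dimensional diffusion seldom returns to a cell, so the record spreads over about $JM^2$ coordinates. While the switch is off, the memory shrinks but keeps its direction.

**Reading.** Let $y=(y_1,\dots,y_J)$, $\varrho=c_1\eta\ell^2\sqrt J/4$ and $m=\varrho/\sqrt n$, where $c_1$ is an absolute constant fixed in Lemma 7. Define
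$$
\Psi(y)=\gamma(|y|^2/\varrho^2-1)\,(y/|y|)^{\otimes n}.
$$
We add a noiseless variable $z$ in the same tensor space, and set
$$
V(w,z)=V_1(w)+\tfrac12|z|^2-\eta R_2,\qquad R_2=m^2\big\langle\chi(z/m),\Psi(y)\big\rangle . \tag{6}
$$

The tensor power makes different records nearly orthogonal. Its derivative grows only like $\sqrt n$, so $z$ can carry a fraction of order $1/(nM^4)$ of the variance while the Hessian stays bounded. Taking $n$ of order $JM^2$ gives $\exp\Omega(JM^2)$ directions at accuracy $\delta\asymp1/(JM^6)$. Taking $M=1$ gives the regime of large $N$. Appendix B proves these claims, including control of the feedback from $z$ to $y$ and from $y$ to the noisy coordinates.

## 6 Other Related Work

Camuto et al. (2021) view SGD as an iterated function system and bound the fractal dimension of its steady state. Park et al. (2022) cover the iterates of contractive SGD by listing the most recent samples. These are the closest bounds we know that do not depend on $p$, and they serve a different purpose, namely bounding the generalization gap. In our setting, listing recent samples gives an entropy of order $\frac{B\log N}{\lambda\mu}\log\frac2{\delta\zeta}$, which diverges as $\lambda\to0$. Theorem 2 is uniform in $\lambda$, and Theorem 1 shows that its dependence on $N$ and $\delta$ is the best possible for such a bound.

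Mandt et al. (2017) and Liu et al. (2021) compute the SGD covariance near quadratic minima. Outside SGD, Lanthaler (2023) studies slow decay of principal components under nonlinear maps, Adcock et al. (2024) approximate Lipschitz maps of Gaussian inputs through Hermite expansions, and Luschgy and Pagès (2006) quantize the paths of diffusions.

Several of our tools are classical. The second-order effect of sample order is familiar from the backward error analysis of SGD (Smith et al., 2021). We use the Poisson Fock space identity of Last and Penrose (2011). Lemma 4 combines it with the standard truncation of a weighted orthogonal expansion and the usual count of states of a Bose gas. Using tensor powers to turn small inner products into large rank goes back at least to Welch (1974).

## 7 Conclusion and Discussion

When SGD contracts, a small training set does limit the size of the steady state, however large the model and however small the learning rate. The limit is far weaker than the fixed-subspace and Gaussian pictures suggest. Strong convexity, constant noise and good conditioning together do not restore those pictures.

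Our examples vary on the scale of the SGD fluctuations, and only their second derivatives are bounded uniformly. They therefore do not contradict the Gaussian limit for one fixed smooth loss as $T\to0$. They show that a uniform statement needs further hypotheses, such as bounds on higher derivatives.

Several questions remain. We have not proved matching lower bounds for $N\le5$, and the recurrence of diffusions in one and two dimensions may change the answer for very small $N$. We have not optimized the dependence on $\kappa$ or $B$. Finally, the upper bounds do not cover landscapes with several basins.

## Appendix A. Upper Bounds

In both appendices, $C$ and $c$ denote positive absolute constants that may change from line to line. The variance of a random vector is the trace of its covariance.

### A.1 Moving an inserted sample

*Proof of Lemma 3.* Let $\theta\sim\rho$, $g=\frac1N\sum_i\nabla f_i$ and $s^2=E\operatorname{Tr}D(\theta)$. The map $\theta\mapsto\theta-\lambda g(\theta)$ multiplies distances by at least $1-\lambda L$. A variance is half the mean squared distance between independent copies, so stationarity gives
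$$
\sigma^2\ge(1-\lambda L)^2\sigma^2+\lambda^2s^2/B,\qquad\text{hence}\qquad s^2\le2LB\sigma^2/\lambda .
$$
Stationarity also gives $Eg(\theta)=0$, so $\|g(\theta)\|^2\le L^2\sigma^2$. For an independent batch $I$ it follows that
$$
\|g_I(\theta)\|^2\le L^2\sigma^2+s^2/B\le3L\sigma^2/\lambda .
$$

Realize $Z_r$ by inserting $j$ last in batch $r+1$, and $Z_{r+1}$ by inserting it first in batch $r+2$. The two sequences differ by exchanging $j$ with its neighbor $i$. Let $I,K$ be batches $r+2$ and $r+1$ of the first sequence, and let $I',K'$ be those of the second. The older batches produce a common point $\theta\sim\rho$, independent of these batches.

With $h=\nabla f_j-\nabla f_i$, we have $g_{I'}=g_I+h/B$ and $g_{K'}=g_K-h/B$. Put $\theta_1=S_I(\theta)$ and $\theta_1'=S_{I'}(\theta)=\theta_1-\frac\lambda Bh(\theta)$. Then
$$
S_K(\theta_1)-S_{K'}(\theta_1')=\frac\lambda B\big(h(\theta)-h(\theta_1)\big)-\lambda\big(g_{K'}(\theta_1)-g_{K'}(\theta_1')\big).
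$$
The length of this vector is at most $\frac{\lambda^2L}B\big(2|g_I(\theta)|+|h(\theta)|\big)$. Since $\|h(\theta)\|^2=2s^2$, its $L^2$ norm is at most $6\sigma\sqrt{(\lambda L)^3/B}$.

The $r$ more recent batches are shared and independent of the rest. Therefore
$$
\|Z_r-Z_{r+1}\|\le6\sigma q^r\sqrt{\kappa^3a^3/B}.
$$
For the same reason, $\|Z_r-Z_\infty\|\le2\sigma q^r\to0$. Summing the geometric series proves (4). ∎

### A.2 Counting terms in the chaos expansion

Let $\mathcal P$ be a Poisson process with $\sigma$-finite intensity $\nu$. For a functional $G$, write $\mathsf D_xG=G(\mathcal P\cup\{x\})-G(\mathcal P)$. Last and Penrose (2011, Theorem 1.1) prove that for square-integrable $G$,
$$
E|G|^2=\sum_{n\ge0}\frac1{n!}\int\big|E\,\mathsf D_{x_1}\cdots\mathsf D_{x_n}G\big|^2\,d\nu^n . \tag{7}
$$
Applied to each coordinate, this holds for $G$ with values in a separable Hilbert space. Define
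$$
\operatorname{ent}(t)=\log(1+t)+t\log(1+1/t),\qquad \operatorname{ent}(0)=0 .
$$

**Lemma 4.** *Suppose $E|G|^2$ and $E\int|\mathsf D_xG|^2d\nu$ are finite. Let $(\psi_m)$ be an orthonormal basis of $L^2(\nu)$, and let $b_m=\|\int\psi_m(x)\,\mathsf D_xG\,d\nu\|^2$. For every $\varepsilon>0$, there is a linear subspace $\mathcal A$ with*
$$
E\operatorname{dist}(G,\mathcal A)^2\le\varepsilon,\qquad \dim\mathcal A\le\exp\sum_m\operatorname{ent}(b_m/\varepsilon).
$$

*Proof.* Expand the symmetric kernels in (7) in products $\psi_{m_1}\otimes\cdots\otimes\psi_{m_n}$. A coefficient depends only on the multiplicities $\mathbf n=(n_m)$ of its indices. Grouping equal coefficients and absorbing the combinatorial factors gives vectors $G_{\mathbf n}$, linear in $G$, with $E|G|^2=\sum_{\mathbf n}|G_{\mathbf n}|^2$. Applying this to orthogonal projections of $G$ gives
$$
E\operatorname{dist}(G,\mathcal A)^2=\sum_{\mathbf n}\operatorname{dist}(G_{\mathbf n},\mathcal A)^2 .
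$$

Next apply (7) to $\int\psi_m\mathsf D_xG\,d\nu$. This fixes the first index of the order-$n$ kernel to be $m$, and replaces $1/n!$ by $1/(n-1)!$. A fraction $n_m/n$ of the tuples with multiplicities $\mathbf n$ begin with $m$. Hence
$$
b_m=\sum_{\mathbf n}n_m|G_{\mathbf n}|^2 .
$$

Modes with $b_m=0$ do not occur and can be discarded. We may assume that some mode remains and that the sum in the lemma is finite. Put $t_m=b_m/\varepsilon$, $e_m=\log(1+1/t_m)$ and $\mathcal E=\sum_me_mt_m$. Let $\mathcal A$ be spanned by the $G_{\mathbf n}$ with $\sum_mn_me_m\le\mathcal E$.

By Markov's inequality, the error is at most $\sum_me_mb_m/\mathcal E=\varepsilon$. The number of retained vectors is at most
$$
\sum_{\mathbf n}e^{\mathcal E-\sum_mn_me_m}=e^{\mathcal E}\prod_m(1+t_m)=\exp\sum_m\operatorname{ent}(t_m).\qquad∎
$$

### A.3 Effective dimension

We prove a statement about all Lipschitz images of $\rho$. Taking $\Xi$ to be the identity gives the first half of Theorem 2.

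**Proposition 5.** *Under Assumption 1, let $\Xi$ be a $1$-Lipschitz map from $\mathbb R^p$ to a separable Hilbert space, and let $\delta>0$. There is a subspace $\mathcal A$ with*
$$
E_\rho\operatorname{dist}(\Xi(\theta),\mathcal A)^2\le\delta\sigma^2,\qquad \dim\mathcal A\le\exp\big(C\log(B+1)\,\Phi(N,\kappa^3/\delta)\big).
$$

*Proof. Step 1: Poisson representation.* Take a Poisson process on $[0,\infty)$ of rate $B/a$, with independent uniform marks in $[N]$. Let $\mathbf i$ list the marks in order, and let $G=\Xi(F(\mathbf i))$. Write $\Pi_K$ for the number of points in an interval $K$. Put $r(t)=\lfloor\Pi_{[0,t)}/B\rfloor$ and $Q_t=q^{r(t)}$.

For an independent uniform mark $j$,
$$
\Delta_t:=\mathsf D_{(t,j)}G=\Xi(Z_{r(t)})-\Xi(Z_\infty).
$$
Marks and times are independent, so (4) gives
$$
\tfrac Ba\|\Delta_t\|^2\le36\kappa^3\sigma^2EQ_t^2,\qquad
\tfrac Ba\|\Delta_t-\Delta_{t'}\|^2\le36\kappa^3\sigma^2E(Q_t-Q_{t'})^2 . \tag{8}
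$$
Since $Q_t^2\le Q_t\le\exp(1-a\Pi_{[0,t)}/B)$ and $a/B\le1$, the Poisson Laplace transform gives $EQ_t^2\le e^{1-t/2}$. In particular, Lemma 4 applies.

*Step 2: Haar coefficients.* Fix integers $h,l\ge0$, and divide $[h,h+1)$ into $2^l$ dyadic intervals $K=[t,t')$. Put $r_K=r(t')-r(t)$. The oscillation of $Q$ on $K$ is at most $aQ_hr_K$.

Since $r_K$ is an integer and $r_K\le1+\Pi_K/B$, we have $r_K^2\le r_K+2(\Pi_K/B)^2$. Thus
$$
\sum_Kr_K^2\le1+\Pi_{[h,h+1)}/B+2\sum_K(\Pi_K/B)^2 .
$$
The right side is independent of $Q_h$, and its mean is at most $4/a+2^{1-l}/a^2$. Consequently,
$$
\sum_KE(\operatorname{osc}_KQ)^2\le Ce^{-h/2}(2^{-l}+a). \tag{9}
$$

If $\psi_K$ is the Haar wavelet on $K$, normalized in $L^2(dt)$, then
$$
\Big\|\int\psi_K(t)\Delta_t\,dt\Big\|^2\le2^{-l}\sup_{t,t'\in K}\|\Delta_t-\Delta_{t'}\|^2 .
$$
These wavelets, together with the indicators of the intervals $[h,h+1)$, form an orthonormal basis of $L^2[0,\infty)$. Multiplying by $\sqrt{a/B}$ and by an orthonormal basis on the marks gives a basis of $L^2(\nu)$.

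Group its elements by $(h,l)$, placing the indicators in the groups with $l=0$. Each group has at most $2^{l+1}N$ elements. By Parseval's identity on the marks, (8) and (9),
$$
\sum_{m\in\text{group }(h,l)}b_m\le C\kappa^3\sigma^2e^{-h/2}\big(4^{-l}+a2^{-l}\big).
$$

*Step 3: summation.* Put $x=\kappa^3/(N\delta)$. The function $\operatorname{ent}$ is increasing, concave and subadditive. Lemma 4 with $\varepsilon=\delta\sigma^2$ therefore gives
$$
\log\dim\mathcal A\le CN\sum_{h,l\ge0}2^l\Big[\operatorname{ent}(xe^{-h/2}8^{-l})+\operatorname{ent}(axe^{-h/2}4^{-l})\Big]. \tag{10}
$$
We have $\operatorname{ent}(t)\le2t\log(e/t)$ for $t\le1$, and $\operatorname{ent}(t)\le2\log(et)$ for $t\ge1$.

If $x\le1$, then $\operatorname{ent}(xt)\le2x\log(e/x)\cdot t\log(e/t)$ for $t\le1$. So (10) is at most $CNx\log(e/x)$, as required.

For general $x$, the same bounds show that $t^{-1/3}\operatorname{ent}(t)$ and $t^{-1/2}\operatorname{ent}(t)$ have uniformly bounded sums along geometric sequences of ratio $8$ and $4$, respectively. Hence
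$$
\sum_l2^l\operatorname{ent}(t8^{-l})\le Ct^{1/3},\qquad \sum_l2^l\operatorname{ent}(t4^{-l})\le Ct^{1/2}.
$$
Summing over $h$ yields
$$
\log\dim\mathcal A\le CN\big(x^{1/3}+\sqrt{ax}\big). \tag{11}
$$
This is the required bound when $x\ge1$ and $a^3x\le1$.

*Step 4: large learning rates.* Suppose $a^3x>1$, and let $R=\lceil\log(a^3x)/(2a)\rceil$. As multisets, the $R$ most recent batches have at most $(B+1)^{NR}$ possible values $\mathbf c$. Let $\pi_{\mathbf c}$ be their probabilities and $S_{\mathbf c}$ the corresponding compositions of steps.

By Assumption 1, the map
$$
\theta\mapsto\big(\sqrt{\pi_{\mathbf c}}\;\Xi(S_{\mathbf c}\theta)\big)_{\mathbf c}
$$
into the direct sum is $e^{-aR}$-Lipschitz. After rescaling, (11) applies to it with $x$ replaced by $xe^{-2aR}\le a^{-3}$. So it is approximated with mean squared error $\delta\sigma^2$ by a subspace of dimension at most $e^{CN/a}$.

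Let $\mathcal A$ be the sum of the projections of this subspace onto the summands, all viewed in the original Hilbert space. By stationarity,
$$
E_\rho\operatorname{dist}(\Xi(\theta),\mathcal A)^2=\sum_{\mathbf c}\pi_{\mathbf c}\,E_\rho\operatorname{dist}(\Xi(S_{\mathbf c}\theta),\mathcal A)^2\le\delta\sigma^2 .
$$
Finally,
$$
\log\dim\mathcal A\le C\log(B+1)\,\frac Na\big(1+\log(a^3x)\big)\le C\log(B+1)\,Nx^{1/3}.\qquad∎
$$

### A.4 Covering number

Let $\Xi$ be the feature map of the Gaussian kernel, so that $\langle\Xi(\theta),\Xi(\theta')\rangle=e^{-|\theta-\theta'|^2/2r^2}$. Its values are unit vectors, and $r\Xi$ is $1$-Lipschitz.

For some $x\ge1$, take $r^2=2\kappa^3\sigma^2/(\zeta Nx)$. Proposition 5 gives an orthogonal projector $P$ of rank $k$ with
$$
E_\rho|\Xi-P\Xi|^2\le\zeta/2,\qquad \log(4k)\le C_BNx^{1/3},
$$
where $C_B=C\log(B+1)\ge1$. By Markov's inequality, the set $W=\{\theta:|P\Xi(\theta)|^2\ge1/2\}$ has mass at least $1-\zeta$.

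Suppose $\theta_1,\dots,\theta_m\in W$ have pairwise squared distances greater than $2r^2\log(4k)$. The Gram matrix of their features has operator norm at most $1+m/(4k)$. Therefore
$$
m/2\le\sum_i|P\Xi(\theta_i)|^2\le k\big(1+m/(4k)\big),
$$
and $m\le4k$.

A maximal such family covers $W$ by at most $4k$ balls with squared radius
$$
2r^2\log(4k)\le4C_B\kappa^3\sigma^2x^{-2/3}/\zeta .
$$
The choice $x=(4C_B\kappa^3/(\zeta\delta))^{3/2}$ gives the second bound in (3). This proves Theorem 2. ∎

## Appendix B. Lower Bounds

We take $J=\lfloor(N-2)/4\rfloor\ge N/9$. The constants $C,c$ do not depend on $J,M,n$ or $\eta$. We choose $\eta$ small in terms of these constants and $\kappa$.

### B.1 Regularity and passage to a diffusion

Each summand in (5) depends on its own block only. Its value, gradient and Hessian are $O(\ell^2)$, $O(\ell)$ and $O(1)$. It follows that
$$
|\nabla_{(x_b,s_b,y_b)}R_1|\le C\ell,\qquad |\partial_uR_1|\le C\sqrt J,\qquad |\nabla^2R_1|_{\rm op}\le C . \tag{12}
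$$

For a curve $v(t)$ of unit vectors, we have $v'\perp v$. Tensor products with $v'$ in different sets of positions, and $v$ elsewhere, are therefore orthogonal. Hence
$$
|(v^{\otimes n})'|=\sqrt n\,|v'|,\qquad |(v^{\otimes n})''|\le n|v''|+2n|v'|^2 .
$$
Since $\Psi$ vanishes for $|y|\le\varrho$, its first and second derivatives along unit directions are at most $C/m$ and $C/m^2$. Thus
$$
|\nabla R_2|\le Cm,\qquad |\nabla^2R_2|_{\rm op}\le C . \tag{13}
$$
For small $\eta$, the Hessians of $V_1$ and $V$ have spectrum in both $[\kappa^{-1/2},\kappa^{1/2}]$ and $[\frac12,2]$.

The rest of this subsection applies to either potential. In the variable $\vartheta=\theta/\sqrt T$, which leaves $k_\delta$ and $\mathcal N_{\delta,\zeta}$ unchanged, SGD on (2) is
$$
\vartheta\mapsto\vartheta-\lambda\nabla V(\vartheta)+\sqrt T\sum_{i\in I}\xi_i .
$$
The noise has covariance $\lambda D$, and $\operatorname{Tr}D=10J$. For $\lambda\le\frac12$, the stationary variance satisfies $\operatorname{Var}\vartheta\le(1-\lambda/2)^2\operatorname{Var}\vartheta+10\lambda J$. Therefore
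$$
\operatorname{Var}\vartheta\le20J . \tag{14}
$$
The stationary mean is bounded uniformly in $\lambda$, because $E\nabla V(\vartheta)=0$ and $\nabla V(\vartheta)-\vartheta$ is bounded.

As $\lambda\to0$, the steady state converges weakly to that of
$$
d\vartheta=-\nabla V(\vartheta)\,dt+D^{1/2}dW . \tag{15}
$$
To see this, start both processes at zero. For fixed $t$, the chain after $\lfloor t/\lambda\rfloor$ steps converges in law to the diffusion at time $t$, by Donsker's theorem and Gronwall's inequality. By coupling with common noise, each is within Wasserstein distance $O(e^{-t/2})$ of its steady state, uniformly in $\lambda$. Now let $t\to\infty$.

We may therefore couple the two steady states so that their difference tends to zero in probability. From here on we work with (15), driven by a two-sided Brownian motion. By strong convexity, it has a unique stationary solution, which is a function of the past noise.

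### B.2 An oscillatory integral

**Lemma 6.** *Let $s$ be the stationary solution of $ds=-s\,dt+\sqrt2\,dW$. Let $\beta\in L^1\cap L^2(-\infty,0]$ be deterministic, and put $X=\int\beta(r)\sin(s_r/\ell)\,dr$. Then for all real $t$,*
$$
Ee^{tX}\le\exp\Big(4t^2\ell^2\int\beta^2\Big).
$$

*Proof.* For $\tau\ge0$, the conditional expectation of $\sin(s_r/\ell)$ at time $r-\tau$ is
$$
\sin(e^{-\tau}s_{r-\tau}/\ell)\,\exp\big(-(1-e^{-2\tau})/2\ell^2\big),
$$
which tends to zero as $\tau\to\infty$. By Itô's formula, $\sin(s_r/\ell)$ is a stochastic integral whose integrand at time $r-\tau$ is bounded in absolute value by
$$
h(\tau)=\sqrt2\,\ell^{-1}e^{-\tau}\exp\big(-(1-e^{-2\tau})/2\ell^2\big).
$$
Substituting $v=e^{-\tau}$ and using $1-v^2\ge1-v$ gives $\int_0^\infty h\le2\sqrt2\,\ell$.

By the stochastic Fubini theorem and Young's convolution inequality, $X$ is a stochastic integral with quadratic variation at most $8\ell^2\int\beta^2$. The exponential martingale gives the claim. ∎

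### B.3 The memory

Let $w(t)$ be the stationary solution of (15) for $V_1$. Define
$$
Y=\frac{y(0)}{\eta\ell^2\sqrt J},\qquad \hat Y=\frac Y{|Y|}.
$$

**Lemma 7.** *There are absolute constants $c_1,c_2>0$ such that, for small $\eta$, there is an event $G$ with $\Pr(G)\ge c_2$ and the following properties.*

*(a) On $G$, we have $|Y|\ge c_1$, and $y(t)=e^{-t}y(0)$ for $t\in[0,1]$.*

*(b) For every unit vector $v$, $\Pr\big(G,\ |\langle\hat Y,v\rangle|>\frac12\big)\le2\exp(-c\eta^2JM^2)$.*

*(c) If $M=1$, then $E[1_G\langle\hat Y,v\rangle^{2n}]\le(Cn/J)^n$ for every unit vector $v$ and every $n\ge1$.*

*Proof. Step 1: comparison with independent processes.* Let $\bar w$ be the stationary solution with $\eta=0$ and the same noise. Then $\bar u/\sqrt J$ and the coordinates of the $\bar x_b$ and $\bar s_b$ are independent copies of the process in Lemma 6. Variation of constants gives
$$
w(t)-\bar w(t)=\eta\int_{-\infty}^te^{r-t}\,\nabla R_1(w(r))\,dr .
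$$
By (12), at all times,
$$
|y_b|+|x_b-\bar x_b|+|s_b-\bar s_b|\le C\eta\ell,\qquad |u-\bar u|\le C\eta\sqrt J . \tag{16}
$$
For small $\eta$, the cutoff $\chi$ is therefore inactive, and
$$
y_b(t)=\eta\ell\int_{-\infty}^te^{r-t}\,\gamma(u/\sqrt J)\,\sin(s_b/\ell)\,\phi(x_b)\,dr . \tag{17}
$$
We compare $Y$ with the vector $\bar Y$ whose coordinates are
$$
\bar Y_{bj}=\frac1{\ell\sqrt J}\int_{-\infty}^0e^r\,\gamma(\bar u/\sqrt J)\,\sin(\bar s_b/\ell)\,\phi_j(\bar x_b)\,dr .
$$

*Step 2: occupation times.* Let $K_j=\bigcup_{v\equiv j}\ell\,(v+[-2,2]^3)$ be the enlarged cell, and put
$$
o_{bj}=\int_{-\infty}^0e^r\,1\{\bar x_b(r)\in K_j\}\,dr .
$$
A point lies in at most $125$ enlarged cells. Two points share one only if their difference lies in $8\mathbb Z^3+[-4\ell,4\ell]^3$.

Over a time lag $\tau$, the coordinates of the increment of $\bar x_b$ are independent Gaussians with variance between $\tau\wedge1$ and $2$. The increment therefore lies in that set with probability at most $C\ell^3(\tau\wedge1)^{-3/2}$. Hence
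$$
E\sum_jo_{bj}^2\le C\int_0^\infty e^{-\tau}\min\{1,\ \ell^3(\tau\wedge1)^{-3/2}\}\,d\tau\le C\ell^2 . \tag{18}
$$

By (16), the products $\gamma\cdot\sin\cdot\,\phi_j$ in $Y_{bj}$ and $\bar Y_{bj}$ differ by at most $C\eta$. Both vanish unless $\bar x_b\in K_j$. Thus $|Y_{bj}-\bar Y_{bj}|\le C\eta\,o_{bj}/(\ell\sqrt J)$, and (18) gives
$$
E|Y-\bar Y|^2\le C\eta^2 . \tag{19}
$$

*Step 3: the record is large.* Let $H$ be the event that $\bar u/\sqrt J\ge1$ throughout $[-2,-1]$ and $\bar u/\sqrt J\le-1$ throughout $[0,1]$. Its probability is a positive absolute constant.

For $\tau=|r-r'|$,
$$
E\big[\sin(\bar s_b(r)/\ell)\sin(\bar s_b(r')/\ell)\big]=\tfrac12\Big(e^{-(1-e^{-\tau})/\ell^2}-e^{-(1+e^{-\tau})/\ell^2}\Big).
$$
This is always nonnegative, and it is at least $c$ for $\tau\le\ell^2$. Likewise, $E\langle\phi(\bar x_b(r)),\phi(\bar x_b(r'))\rangle$ is nonnegative and at least $1-C\tau/\ell^2$.

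Expand $|\bar Y|^2$ as a double integral, and keep only $r,r'\in[-2,-1]$ with $\tau\le c\ell^2$. This shows $E[1_H|\bar Y|^2]\ge c$.

Conditionally on $(\bar u,\bar x)$, Lemma 6 shows that $\bar Y_{bj}$ is subgaussian with variance parameter
$$
\upsilon_{bj}=\frac8J\int_{-\infty}^0e^{2r}\phi_j(\bar x_b)^2\,dr .
$$
These satisfy $\upsilon_{bj}\le8o_{bj}/J$ and $\sum_{b,j}\upsilon_{bj}=4$. Minkowski's inequality gives $E|\bar Y|^4\le C$. By the Paley–Zygmund inequality, there are absolute $c_1,c_2>0$ with
$$
\Pr(H,\ |\bar Y|\ge2c_1)\ge2c_2 . \tag{20}
$$

*Step 4: the record is spread out.* Call $(b,j)$ *light* if $o_{bj}\le\ell^2/\eta^2$. Let $Y^*$ be $\bar Y$ with all other coordinates set to zero. By (18),
$$
E|\bar Y-Y^*|^2\le\frac8J\cdot\frac{\eta^2}{\ell^2}\,E\sum_{b,j}o_{bj}^2\le C\eta^2 . \tag{21}
$$

For a unit vector $v=(v_b)_b$, the Cauchy–Schwarz inequality and $|\phi|=1$ give
$$
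\int_{-\infty}^0e^{2r}\Big(\sum_{j\text{ light}}v_{bj}\phi_j(\bar x_b)\Big)^2dr\le\sum_{j\text{ light}}v_{bj}^2\,o_{bj}\le\frac{\ell^2}{\eta^2}|v_b|^2 .
$$
Condition on $(\bar u,\bar x)$, and apply Lemma 6 to the independent processes $\bar s_b$. This yields
$$
E\,e^{t\langle Y^*,v\rangle}\le\exp\big(4t^2/(\eta^2JM^2)\big). \tag{22}
$$

Now define
$$
G=H\cap\{|\bar Y|\ge2c_1\}\cap\{|Y-\bar Y|+|\bar Y-Y^*|\le c_1/4\}.
$$
By (19)–(21), $\Pr(G)\ge c_2$ for small $\eta$. On $G$ we have $|Y|\ge c_1$. Also, (16) gives $u\le0$ throughout $[0,1]$, so (17) proves (a).

On $G$, the inequality $|\langle\hat Y,v\rangle|>\frac12$ implies $|\langle Y^*,v\rangle|\ge c_1/4$. So (22) and the Chernoff bound prove (b).

*Step 5: symmetry.* The potential $V_1$ is invariant under $(s_b,y_b)\mapsto(-s_b,-y_b)$. Negating the Brownian motion that drives $s_b$ therefore negates the block $Y_b$. It preserves the other blocks of $Y$ and the event $G'=H\cap\{|Y|\ge c_1\}$, which contains $G$. So we may multiply the blocks by independent random signs without changing $E[1_{G'}\langle\hat Y,v\rangle^{2n}]$.

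If $M=1$, then (17) gives $|Y_b|\le1/\sqrt J$. Hence $\sum_b\langle\hat Y_b,v_b\rangle^2\le1/(c_1^2J)$ on $G'$. Khintchine's inequality, $E(\sum_b\pm t_b)^{2n}\le n^n(\sum_bt_b^2)^n$, proves (c). ∎

### B.4 Covering number

Use the potential $V_1$. A ball of radius $\varrho$ in $w$ confines $Y$ to a ball of radius $c_1/4$. If such a $Y$ has $|Y|\ge c_1$, the center of the latter ball is nonzero, and its direction $v$ satisfies $\langle\hat Y,v\rangle>\frac12$.

By Lemma 7(a,b), any union of at most $\frac{c_2}4\exp(c\eta^2JM^2)$ balls of radius $\varrho$ therefore misses mass at least $c_2/2$. By the coupling in B.1, for small $\lambda$, the same number of balls of radius $\varrho/2$ always misses more than $\zeta_0:=c_2/4$ of the rescaled SGD steady state.

By (14), the radius in the definition of $\mathcal N_{\delta,\zeta_0}$ is at most $\sqrt{20J\delta}$. This is at most $\varrho/2$ if $M^4\le c\eta^2/\delta$. For small $\delta$, take the largest such integer $M$. Then
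$$
\log\mathcal N_{\delta,\zeta_0}\ge c\eta^3J/\sqrt\delta-C .
$$
Decreasing $\delta_0$ absorbs the additive constant and proves the second inequality in (1).

### B.5 Effective dimension

Let $(\tilde w,z)$ be the stationary solution for $V$, driven by the same noise as $w$, and let $\tilde y$ be its memory component. Since $V_1$ is $\frac12$-strongly convex, (13) gives $|\tilde w-w|\le C\eta m$ at all times. Hence $|\Psi(\tilde y)-\Psi(y)|\le C\eta$.

Also $|z|\le C\eta m$, so the cutoff in (6) is inactive. Therefore
$$
z(1)=\eta m\int_{-\infty}^1e^{r-1}\,\Psi(\tilde y(r))\,dr,\qquad |z(1)|\le\eta m .
$$

Let $\Omega=1_G\hat Y^{\otimes n}$. Because $n$ is even, $\langle\Psi(y(r)),\Omega\rangle\ge0$ for all $r$. On $G$, Lemma 7(a) gives $|y(r)|\ge4\varrho/e\ge\sqrt2\,\varrho$ for $r\in[0,1]$, so $\Psi(y(r))=\Omega$ there. For small $\eta$, it follows that
$$
E\langle z(1),\Omega\rangle\ge\eta m\,(1-e^{-1}-C\eta)\Pr(G)\ge c_2\eta m/2 . \tag{23}
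$$

Put $\Gamma=\sup_{|v|=1}E[1_G\langle\hat Y,v\rangle^{2n}]$. For an independent copy $\Omega'$, the squared Frobenius norm of $E\,\Omega\Omega^{\top}$ equals $E\langle\Omega,\Omega'\rangle^2\le\Gamma$. So any orthogonal projector $P$ of rank $d$ satisfies $\|P\Omega\|^2\le\sqrt{d\Gamma}$. By (23),
$$
c_2\eta m/2\le\|z(1)-Pz(1)\|+\eta m\,(d\Gamma)^{1/4}.
$$
If $d\Gamma\le(c_2/4)^4$, this gives
$$
\|z(1)-Pz(1)\|^2\ge c\,\eta^2m^2\ge c\,\eta^4\frac J{nM^4}. \tag{24}
$$

The functions $z\mapsto\min\{|z-Pz|^2,\eta^2m^2\}$ are bounded and Lipschitz uniformly in $P$. By the coupling in B.1, for small $\lambda$, (24) therefore holds for the rescaled SGD steady state with half the constant, simultaneously for all such $P$.

An affine subspace of dimension $k$ projects into a linear subspace of the $z$-space of dimension at most $k+1$. Dividing (24) by (14), we obtain an absolute constant $c_3>0$ such that
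$$
nM^4\le t:=c_3\eta^4/\delta\quad\Longrightarrow\quad k_\delta+1\ge c_3/\Gamma . \tag{25}
$$

It remains to choose $n$ and $M$. We may assume $t\ge2$. Lemma 7(b) gives $\Gamma\le4^{-n}+2\exp(-c\eta^2JM^2)$, so
$$
\log(3/\Gamma)\ge c\eta^2n\qquad\text{whenever }n\le2JM^2 . \tag{26}
$$

*Case $t\ge2J$.* Take $M=\lfloor(t/2J)^{1/6}\rfloor$ and $n=2JM^2$. Then $nM^4\le t$, and (26) gives $\log(3/\Gamma)\ge c\eta^2J^{2/3}t^{1/3}$.

*Case $t<2J$.* Take $M=1$, and let $n\ge t/2$ be the largest even integer not exceeding $t$. Lemma 7(c) gives $\log(1/\Gamma)\ge n\log(J/(Cn))$. Together with (26),
$$
n\log(2eJ/n)\le\log(1/\Gamma)+Cn\le C\eta^{-2}\log(3/\Gamma).
$$

In both cases, $\log(3/\Gamma)\ge c\eta^2\Phi(2J,t)$. Since $J$ is comparable to $N$ and $\eta$ depends only on $\kappa$, (25) yields
$$
\log(k_\delta+1)\ge c_\kappa\,\Phi(N,1/\delta)-C
$$
for some $c_\kappa>0$. Finally, $\Phi(N,1/\delta)\ge\delta^{-1/3}$, so decreasing $\delta_0$ absorbs the additive constants. This proves the first inequality in (1) and completes the proof of Theorem 1. ∎
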